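\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\def\R{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{On monotone optimal regulators for single-input single-output plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a plant in companion form, the gain of the time-invariant linear quadratic
regulator is entrywise nonnegative. This property motivated a conjecture of
Fortuna, proved by Ferrante for real spectra and by Wang, Colaneri and Chen in
general. We determine which plants keep the property when saturation,
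nonquadratic penalties and time variation are all allowed. The plants are
linear, finite-dimensional and single-input single-output. The costs have a
finite horizon and add a smooth convex penalty on the output to a strongly
convex penalty on the input. We prove that there is a state basis in which all
the optimal feedback laws are monotone in exactly two cases. Either the plant
is a series connection of real first-order systems, or it is, up to sign, a
parallel connection of positive first-order systems and of one leftmost mode,
which may be negative up to an explicit threshold. The necessity part uses
time-varying weights. We also decide when the companion basis works, and we
show that for two subclasses of these plants every solution of the associated
Riccati differential equation is totally positive.
\end{abstract}

\section{Introduction}

Fortuna conjectured that the solution of $XA+A\tp X=-Q$ is entrywise
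nonnegative whenever $A$ is a Hurwitz companion matrix and $Q\succeq0$.
Ferrante \cite{Ferrante} proved this when the eigenvalues of $A$ are real, and
Wang, Colaneri and Chen \cite{WCC} removed that assumption. As explained in
\cite{Ferrante}, the question came from the optimal regulator, which is easier
to build if all its gains have the same sign. For a plant in companion form
the algebraic Riccati equation is a companion Lyapunov equation for the closed
loop, so the time-invariant quadratic problem always has this property.

Once the actuator saturates, or the cost is not quadratic, the optimal
feedback is nonlinear. The natural form of the sign property is then
monotonicity in each state variable, and it is no longer governed by an
algebraic Lyapunov equation. In this paper we find all the single-input
single-output plants that have this property for every cost in the class
described below.

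Let
\begin{equation}\label{plant}
\dot x=Ax+bu,\qquad y=cx
\end{equation}
be a minimal real system of order $n\ge2$, with scalar $u$ and $y$. Stability
is not assumed. We write
\[
G(s)=c(sI-A)^{-1}b=\frac{\nu(s)}{a(s)},\qquad a(s)=\det(sI-A).
\]
The impulse response is $g(t):=ce^{At}b$ for $t\ge0$ and $g(t):=0$ for $t<0$.
Inequalities $\ge$ between matrices are entrywise. Consider
\begin{equation}\label{cost}
V(x):=\min\Big\{\int_0^T\big[L(t,y(t))+R(t,u(t))\big]dt\ :\
x(0)=x,\ u(t)\in U\Big\}.
\end{equation}
We call the cost {\em admissible} if $0<T<\infty$, $U\subseteq\R$ is a
nonempty closed interval, and $L,R$ are continuous nonnegative functions on
$[0,T]\times\R$ such that:
\begin{itemize}
\item $L$ is convex in $y$, and $L_y$ exists, is continuous, and is locally
Lipschitz in $y$ uniformly in $t$;
\item $R(t,u)-\rho u^2/2$ is convex in $u$ for some $\rho>0$.
\end{itemize}
The optimal input is then unique and continuous. We denote its initial value
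by $\kappa(x)$. Thus $\kappa$ is the optimal feedback at time $0$, which is
also the law applied in receding-horizon control.

\begin{definition}
The realization (\ref{plant}) has {\em monotone regulators} if, for every
admissible cost, $\kappa$ is nonincreasing in each coordinate of $x$.
\end{definition}

For $L=q(t)y^2/2$, $R=u^2/(2w(t))$ and $U=\R$ we have
$\kappa(x)=-w(0)b\tp X(0)x$, where
\begin{equation}\label{ric}
-\dot X=A\tp X+XA+q(t)c\tp c-w(t)Xbb\tp X,\qquad X(T)=0.
\end{equation}
We consider (\ref{ric}) for all bounded measurable weights $q,w\ge0$. Its
solution exists on $[0,T]$ and is positive semidefinite.

Two classes of plants appear in the answer. When the poles are real, we list
them with multiplicity as $\mu_1\ge\dots\ge\mu_n$.

\begin{definition}\label{types}
$G$ is of {\em series type} if its poles are real and $\nu$ is constant. It is
of {\em parallel type} if its poles are real,
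$\mu_1>\dots>\mu_{n-1}\ge\mu_n$, and, after possibly replacing $c$ by $-c$,
\begin{equation}\label{par1}
(s-\mu_n)G(s)=cb+\sum_{i=1}^{n-1}\frac{\beta_i}{s-\mu_i},\qquad \beta_i>0,
\end{equation}
\begin{equation}\label{par2}
H:=\big[cA^{i+j}b\big]_{i,j=0}^{n-2}\succeq0.
\end{equation}
\end{definition}

For simple poles, (\ref{par1}) says that the residues at
$\mu_1,\dots,\mu_{n-1}$ are positive. Condition (\ref{par2}) is automatic if
the last residue is positive too; otherwise it bounds the size of that residue.

A {\em response to $k$ impulses} is a function
$F(t)=\sum_{i=1}^kv_ig(t-s_i)$. A {\em crossing} of $F$ is a point
$t\notin\{s_1,\dots,s_k\}$ at which $F$ has a zero of finite odd order. In
particular, a jump across zero is not a crossing. Our main result is the
following.

\begin{theorem}\label{main}
For the minimal system (\ref{plant}) the following are equivalent.
\begin{itemize}
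\item[(a)] In some state basis the system has monotone regulators.
\item[(b)] In some state basis, $b\tp X(0)\ge0$ for all horizons and all
weights $q,w\ge0$ in (\ref{ric}).
\item[(c)] For every $k\ge1$, every response to $k$ impulses has at most $k-1$
crossings.
\item[(d)] $G$ is of series type or of parallel type.
\end{itemize}
In this case (a) and (b) hold in every basis made of vectors $e^{A\sigma}b$
with $\sigma\ge0$. In any basis in which (a) holds, every solution of
(\ref{ric}) is entrywise nonnegative, and $V$ is supermodular for every
admissible cost.
\end{theorem}

Here supermodular means that each $\partial V/\partial x_i$ is nondecreasing
in each $x_j$. The basis in Fortuna's question is the {\em companion form}
\begin{equation}\label{comp}
A=\begin{bmatrix}0&1&&\\&\ddots&\ddots&\\&&0&1\\-a_0&\dots&\dots&-a_{n-1}
\end{bmatrix},\qquad b=e_n,\qquad c=[\nu_0\ \dots\ \nu_{n-1}],
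\end{equation}
where $a_i$ and $\nu_i$ are the coefficients of $s^i$ in $a$ and $\nu$.

\begin{theorem}\label{main-comp}
A minimal system in the form (\ref{comp}) has monotone regulators if and only
if $G$ is of series or parallel type, has no zero in $(0,\infty)$, and has at
most one pole in $(0,\infty)$, counted with multiplicity.
\end{theorem}

Thus a real spectrum, which was assumed in \cite{Ferrante} and shown in
\cite{WCC} to be superfluous for the algebraic equation, is necessary here.

\begin{remark}
For the chain of integrators $y^{(n)}=u$, the optimal feedback is
nonincreasing in each of $y,\dot y,\dots,y^{(n-1)}$, for every $n$ and every
admissible cost. For $1/(s^2+s+1)$ and for $(s+1)/s^3$ no basis works. The
plant
\[
\frac1{s+1}+\frac1{s+2}-\frac{\varepsilon}{s+3},\qquad\varepsilon>0,
\]
has $\det H=1-5\varepsilon$. Its companion form has monotone regulators if
$\varepsilon\le1/5$, and no basis works if $\varepsilon>1/5$.
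\end{remark}

Series and parallel connections are familiar in the theory of total
positivity. Stable plants of series type correspond to the P\'olya frequency
functions of Schoenberg \cite{Schoenberg,Karlin}, whose variation diminishing
property is classical. Stable plants with real simple poles and positive
residues are the relaxation systems of Willems \cite{Willems}; explicit
$H_\infty$ controllers for them are given in \cite{PBR}. Grussler and
Sepulchre \cite{GS} relate the two kinds of connection, in discrete time, to
$k$-positivity of the Toeplitz and Hankel operators. Conditions like
(\ref{par1}) and (\ref{par2}) occur there for Hankel $k$-positivity, including
a third-order example with a negative residue. The classification in \cite{GS}
concerns open-loop operators and does not address optimal feedback.

We borrow two general ideas. The first is to read the monotone dependence of a
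separable convex program on its data from sign patterns of the constraints, as
Granot and Veinott \cite{GV} did for network flows; see also \cite{Topkis}. The
second is to study tridiagonal systems through the differential equations of
their minors \cite{Schwarz,MS}. To our knowledge, the classifications in
Theorems \ref{main} and \ref{main-comp} are new. Their proofs do not use the
results of \cite{Ferrante,WCC}.

\section{Problem simplification}

We first reduce convex costs to quadratic ones, and then reduce the Riccati
equation to a family of matrices of rank one.

\begin{lemma}\label{secant}
For every admissible cost and all $x,x'\in\R^n$ there are bounded measurable
weights $q,w\ge0$ for which the solution of (\ref{ric}) satisfies
\[
\nabla V(x)-\nabla V(x')=X(0)(x-x').
\]
Moreover, $\kappa(x)$ is a nonincreasing function of $b\tp\nabla V(x)$.
\end{lemma}

\begin{proof}
Let $\phi(t,v)$ be the minimizer of $R(t,u)+vu$ over $u\in U$. It is
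continuous, and it is nonincreasing and $\rho^{-1}$-Lipschitz in $v$. The
optimality conditions for the strongly convex problem (\ref{cost}) are
\[
u=\phi(t,b\tp\lambda),\qquad
-\dot\lambda=A\tp\lambda+c\tp L_y(t,y),\qquad\lambda(T)=0.
\]
If we freeze the optimal input and vary the initial state, the cost is a
differentiable function with gradient $\lambda(0)$ at $x$, and it touches the
convex function $V$ from above there. Hence $\nabla V(x)=\lambda(0)$ and
$\kappa(x)=\phi(0,b\tp\nabla V(x))$.

Now take the optimal trajectories from $x$ and $x'$. Let $q(t)$ be the
difference quotient of $L_y(t,\cdot)$ between the two outputs, and $w(t)$ that
of $-\phi(t,\cdot)$ between the two values of $b\tp\lambda$. Set a quotient to
zero when its two arguments coincide. These weights are bounded and
nonnegative, and the differences of the states and of the costates satisfy
\begin{equation}\label{ham}
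\frac{d}{dt}\begin{bmatrix}\delta x\\ \delta\lambda\end{bmatrix}
=\begin{bmatrix}A&-wbb\tp\\-qc\tp c&-A\tp\end{bmatrix}
\begin{bmatrix}\delta x\\ \delta\lambda\end{bmatrix},
\qquad\delta\lambda(T)=0.
\end{equation}
By (\ref{ric}), $\delta\lambda-X\delta x$ solves a homogeneous linear equation
and vanishes at $T$. It therefore vanishes at $0$.
\end{proof}

Let $\cX$ be the closure of the set of all matrices $X(0)$ obtained from
(\ref{ric}) as $T,q,w$ vary. It does not change when $c$ is multiplied by a
nonzero constant.

For $k\ge1$ and distinct positive times
$t_1,\dots,t_k,\tau_1,\dots,\tau_{k-1}$, define a row vector $p$ by
\begin{equation}\label{defp}
px:=\det\big[\,ce^{At_i}x\quad g(t_i-\tau_1)\quad\dots\quad
g(t_i-\tau_{k-1})\,\big]_{i=1}^k .
\end{equation}
Let $\cP$ be the set of all these rows. Shifting all the times shows that
$pe^{A\sigma}\in\cP$ whenever $p\in\cP$ and $\sigma\ge0$.

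\begin{lemma}\label{rankone}
(i) $\cX$ is the closure of the set of matrices obtained from $0$ by finitely
many applications of the maps
\begin{equation}\label{maps}
X\mapsto e^{A\tp t}Xe^{At},\qquad X\mapsto X+qc\tp c,\qquad
X\mapsto X-\frac{wXbb\tp X}{1+wb\tp Xb},
\end{equation}
with constants $t,q,w>0$. Also, $\cX$ is unchanged if only continuous positive
weights are allowed in (\ref{ric}).

(ii) The sets $\cX$ and $\{p\tp p:p\in\cP\}$ generate the same closed convex
cone.
\end{lemma}

\begin{proof}
(i) We have $X=\Lambda\Xi^{-1}$, where the pair of matrices $(\Xi,\Lambda)$
solves the differential equation in (\ref{ham}) with terminal value $(I,0)$.
The transition matrix of this equation depends continuously on $(q,w)\in L^1$.
We may therefore restrict the weights to be continuous and positive, or to be
piecewise constant.

The matrix in (\ref{ham}) is the sum of its block diagonal part and of its two
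off-diagonal blocks. The backward flows of these three parts induce the maps
(\ref{maps}). For piecewise constant weights, the transition matrix is a limit
of products of these flows, by the Lie product formula. Conversely, each such
product is a limit of transition matrices whose weights are short, high
pulses. In both cases the limiting $\Xi$ is invertible, because (\ref{ric})
and (\ref{maps}) have no singularities on positive semidefinite matrices. So
$\Lambda\Xi^{-1}$ converges as well.

(ii) Take a matrix $X$ produced by the maps (\ref{maps}). By continuity we may
assume that every map of the second or third kind is followed by one of the
first kind. Dynamic programming then gives
\[
x\tp Xx=\min_v\ \sum_iq_i\Big(ce^{At_i}x+\sum_jg(t_i-\tau_j)v_j\Big)^2
+\sum_j\frac{v_j^2}{w_j}
\]
for certain distinct positive times $t_i,\tau_j$, and every such problem
arises in this way. Let $C$ have rows $ce^{At_i}$, and let
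$\Gamma=[g(t_i-\tau_j)]$, $Q={\rm diag}(q_i)$, $W={\rm diag}(w_j)$. The minimum
is the squared distance of the first column of
\[
\begin{bmatrix}Q^{1/2}Cx&Q^{1/2}\Gamma\\0&W^{-1/2}\end{bmatrix}
\]
from the span of the others. It equals the Gram determinant of all the
columns divided by $\det(\Gamma\tp Q\Gamma+W^{-1})$. By the Cauchy--Binet
formula, the numerator is a nonnegative combination of terms $(px)^2$ with
$p\in\cP$.

Conversely, given $0\ne p\in\cP$, use exactly the times that define $p$, set
$Q=I$, and let all $w_j\to\infty$. Since $p\neq0$, the matrix $\Gamma$ has full
column rank, and $X\to p\tp p/\det(\Gamma\tp\Gamma)$.
\end{proof}

For $p\in\cP$ put $f_p(\sigma):=pe^{A\sigma}b$. By (\ref{defp}), the following
property depends only on $g$:
\begin{center}
(P)\qquad no $f_p$, $p\in\cP$, takes both signs on $[0,\infty)$.
\end{center}

\begin{lemma}\label{reduce}
For a given minimal realization the following are equivalent:
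\begin{itemize}
\item[(i)] it has monotone regulators;
\item[(ii)] $b\tp X\ge0$ for all $X\in\cX$;
\item[(iii)] $(pb)p\ge0$ for all $p\in\cP$.
\end{itemize}
If they hold, then (P) holds, all $X\in\cX$ are entrywise nonnegative, and $V$
is supermodular for every admissible cost. Conversely, (P) implies (i)--(iii)
in every basis of the form $e^{A\sigma_1}b,\dots,e^{A\sigma_n}b$ with
$\sigma_j\ge0$.
\end{lemma}

\begin{proof}
Quadratic costs with continuous positive weights are admissible, so (i)
implies (ii). Lemma \ref{secant} gives the converse, and Lemma \ref{rankone}
shows that (ii) and (iii) are equivalent.

Assume (iii) and let $p\ne0$. Then $f_p(\sigma)\,pe^{A\sigma}\ge0$ for all
$\sigma\ge0$. By controllability the analytic function $f_p$ has isolated
zeros. If it changed sign at some $\sigma>0$, the nonzero row $pe^{A\sigma}$
would be both nonnegative and nonpositive. Hence (P) holds. Letting
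$\sigma\downarrow0$ shows that $p\ge0$ or $-p\ge0$. Thus $p\tp p\ge0$, so
$X\ge0$ on $\cX$, and $V$ is supermodular by Lemma \ref{secant}.

Finally, bases of the stated form exist by controllability. In such a basis
the entries of $(pb)p$ are $f_p(0)f_p(\sigma_j)$, so (P) implies (iii).
\end{proof}

\section{Preliminaries}

We now give (P) a geometric form. A {\em schedule} is a finite set of negative
times, each marked as an impulse time or as a zero time. Start the system at
rest, apply impulses of arbitrary sizes at the impulse times, and require the
output to vanish at the zero times. The possible states at time $0$ form a
subspace, which we call {\em attainable}. Following the schedule
chronologically, this subspace is obtained from $\{0\}$ by the operations
\begin{equation}\label{ops}
\cV\mapsto e^{At}\cV,\qquad\cV\mapsto\cV+\R b,\qquad\cV\mapsto\cV\cap\ker c.
\end{equation}
The {\em free response} from $x$ is the function $t\mapsto ce^{At}x$ on $\R$.

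\begin{lemma}\label{lines}
Up to nonzero factors, the functions $f_p$ with $0\neq p\in\cP$ are exactly the
free responses from the nonzero points of one-dimensional attainable subspaces.
\end{lemma}

\begin{proof}
Let $v_1,\dots,v_k$ be the cofactors of the first column in (\ref{defp}). Then
$f_p$ is the free response from $x_p:=\sum_iv_ie^{At_i}b$. For the schedule
with impulse times $-t_i$ and zero times $-\tau_j$, the allowed impulse sizes
form the left kernel of the $k\times(k-1)$ matrix $[g(t_i-\tau_j)]$. If
$p\ne0$, then $f_p\not\equiv0$, so $x_p\neq0$ and $v\ne0$. The kernel is then
$\R v$, and the attainable subspace is $\R x_p$.

Conversely, take a schedule that produces a line, and delete the events that
leave the current subspace unchanged. Each remaining impulse raises the
dimension by one and each remaining zero lowers it by one. So there are $k$
impulses and $k-1$ zeros, for some $k$. By induction along the schedule, the
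allowed impulse sizes are determined by the state they produce. The kernel is
thus one-dimensional, so it is spanned by $v$, and the line is $\R x_p$. By
observability $f_p\not\equiv0$, so $p\ne0$.
\end{proof}

\begin{lemma}\label{count}
Property (P) implies condition (c) of Theorem \ref{main}.
\end{lemma}

\begin{proof}
We prove a stronger claim. Let $\cV$ be attainable, of dimension $d$. Let $F$
be the output on $(0,\infty)$ produced by an initial state $x\in\cV$ and by
$k\ge0$ impulses at positive times. If $F$ has at least $m\ge1$ crossings,
then $m<d+k$. The lemma is the case $\cV=\{0\}$. We use induction on $m+k$.

If $d\ge1$, the common zeros of all free responses from $\cV$ form a discrete
set. At each of them, the states whose response vanishes to more than the
least possible order form a proper subspace of $\cV$. Crossings persist under
small perturbations, so we may assume that $x$ lies in none of these countably
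many subspaces. Select $m$ crossings, and let $t$ be the earliest among them
and the impulse times.

If $t$ is an impulse time, add it to the schedule and move the time origin to
just after $t$. Then $k$ drops by one, $d$ grows by at most one, and the
induction hypothesis applies.

Let $t$ be a crossing. By (P) and Lemma \ref{lines} we have $d\ge2$, which
settles the case $m=1$. If $m\geq2$ and $t$ is not a common zero, add $t$ to
the schedule as a zero time and move the origin as before. Both $d$ and $m$
drop by one, and the induction hypothesis applies again.

It remains to exclude that $t$ is a common zero. By the choice of $x$, the
least order $r$ of vanishing at $t$ would be odd. By observability, the
functionals $ce^{As}$, $0<s<t$, span the dual of $\cV$. Choose $d-1$ of them
that form a basis of this dual together with $cA^re^{At}$, and add the
corresponding times to the schedule as zero times. This gives an attainable
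line whose free response has order exactly $r$ at $t$, contrary to (P).
\end{proof}

As in \cite{Ferrante,Pinkus}, a matrix is called {\em totally positive} if it
has no negative minor. A matrix is {\em Metzler} if its off-diagonal entries
are nonnegative. Put $\Sigma:={\rm diag}(1,-1,1,\dots)$. We use the following
known facts; see \cite{Pinkus} for the first three and \cite{Schwarz,MS} for
the last.
\begin{itemize}
\item[(T1)] Products of totally positive matrices are totally positive.
\item[(T2)] If $P$ is nonsingular and totally positive, so is
$\Sigma P^{-1}\Sigma$.
\item[(T3)] An entrywise nonnegative tridiagonal matrix with nonnegative
principal minors is totally positive.
\item[(T4)] If $A$ is tridiagonal and Metzler, $e^{At}$ is totally positive
for $t\ge0$.
\end{itemize}

\begin{lemma}\label{tri}
Let $A$ be tridiagonal and Metzler, let $b=e_n$, and let $c$ be a multiple of
$e_1\tp$ or of $e_n\tp$. Then every $X\in\cX$ is totally positive.
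\end{lemma}

\begin{proof}
It suffices to check the three maps (\ref{maps}). The first preserves total
positivity by (T1) and (T4). The second increases the first or the last
diagonal entry, which adds to each minor either zero or a nonnegative multiple
of a smaller minor. The third gives the Schur complement of the last entry in
\[
\begin{bmatrix}X&Xe_n\\e_n\tp X&X_{nn}+1/w\end{bmatrix}.
\]
This matrix is totally positive, since it arises from $X$ by repeating the
last row and column and then increasing the corner. Each minor of the Schur
complement is a minor of this matrix divided by $X_{nn}+1/w$.
\end{proof}

\section{Proof of the main results}

By Lemma \ref{reduce}, conditions (a) and (b) of Theorem \ref{main} are both
equivalent to (P), and the final assertions of the theorem hold. By Lemma
\ref{count}, (P) implies (c). We show that (c) implies (d) and that (d)
implies (P).

\subsection{Necessity}

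Assume (c), and write $D=d/dt$. We use two consequences of (c).
\begin{itemize}
\item[(Z1)] If $\pi$ is a polynomial of degree $k$, then $\pi(D)g$ has at most
$k$ sign changes in $(0,\infty)$.
\item[(Z2)] If $y$ is a free response and $\beta\in\R$, then $y+\beta g$ has
at most $n$ crossings in $\R\setminus\{0\}$.
\end{itemize}
For (Z1), replace $D$ by a forward difference quotient with a small step. This
gives a response to $k+1$ impulses at nonpositive times, and sign changes
persist. For (Z2), note that on any half-line $[t_0,\infty)$ a free response
coincides with a response to $n$ earlier impulses, by controllability.

\medskip\noindent{\em Step 1: the poles are real.}
A nonreal pole would give a free response with infinitely many crossings,
contrary to (Z2). By Rolle's theorem it now follows that a nonzero free
response has at most $n-1$ real zeros, counted with multiplicity. Hence the
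values of a free response at any $n$ points can be prescribed.

\medskip\noindent{\em Step 2: the relative degree is $1$ or $n$.}
Suppose that $g(t)=\alpha t^{r-1}+O(t^r)$ as $t\downarrow0$, with $\alpha\ne0$
and $2\le r\le n-1$. Let $P(t)=(t+1)\cdots(t+n-1)$ and $K>P(1)$. Let
$y_\varepsilon$ be the free response whose derivatives of orders $0,\dots,n-1$
at $0$ are those of $P(t/\varepsilon)$. The function
$y_\varepsilon(\varepsilon t)$ has fixed initial data and solves an equation
that tends to $z^{(n)}=0$ as $\varepsilon\to0$. Therefore, locally uniformly,
\[
y_\varepsilon(\varepsilon t)-\frac{K}{\alpha\varepsilon^{r-1}}\,g(\varepsilon t)
\longrightarrow P(t)-K\max(t,0)^{r-1}.
\]
The limit changes sign $n-1$ times on $(-\infty,0)$. It is positive at $0$,
negative at $1$ and positive for large $t$. This gives $n+1$ crossings,
contrary to (Z2).

Relative degree $n$ means that $G$ is of series type. From now on the relative
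degree is $1$, and we normalize $g(0)>0$. Then $g\ge0$ by (Z1).

\medskip\noindent{\em Step 3: signs of the sampled numerator.}
For $h>0$ define $\ell_i$ and $N_l(h)$ by
\[
\prod_{i=1}^n(1-e^{\mu_ih}z)=\sum_{i=0}^n\ell_iz^i,\qquad
\sum_{l\ge0}N_l(h)z^l=\Big(\sum_{i=0}^n\ell_iz^i\Big)
\sum_{j\ge0}g\big((j+\tfrac12)h\big)z^j .
\]
We claim that
\begin{equation}\label{signs}
(-1)^lN_l(h)\ge0,\qquad 0\le l\le n-2,\quad h>0.
\end{equation}
For $l=0$ this follows from $g\ge0$. Let $1\le l\le n-2$. As $h\to0$ we have
$N_l(h)\to(-1)^l\binom{n-1}{l}g(0)$, so it suffices to show that $N_l$ never
vanishes.

Put $s_i=(l-i+\frac12)h$ for $0\le i\le n$. At least two of these points lie
on each side of $0$. We have $N_l(h)=\sum_i\ell_ig(s_i)$, while
$\sum_i\ell_iy(s_i)=0$ for every free response $y$, by the Cayley--Hamilton
theorem for $e^{Ah}$. Suppose $N_l(h)=0$. Interpolating at $s_1,\dots,s_n$ and
using $\ell_0=1$, we find a free response $y$ such that $F=y+g$ vanishes at
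all $n+1$ points. The function $F$ is analytic on each open half-line and is
not identically zero on both. We perturb it by a small free response
$\varepsilon\varphi$.

Suppose first that all the zeros $s_i$ have finite order. At each of those of
even order, choose $\varphi(s_i)$ of sign opposite to that of $F$ nearby; if
all $n+1$ have even order, do this at $n$ of them. Each zero so treated yields
at least two crossings, and each zero of odd order yields at least one. There
are at least $n+1$ crossings in total.

Suppose instead that $F$ vanishes on one half-line. Choose $\varphi\neq0$ with
$n-1$ distinct zeros there; they are simple and $\varphi$ has no others. On
the opposite half-line $F$ has two zeros of finite order. Either both have odd
order, or one has even order and splits for a suitable sign of $\varepsilon$.
Again $F+\varepsilon\varphi$ has at least $n+1$ crossings.

Both cases contradict (Z2), and (\ref{signs}) follows.

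\medskip\noindent{\em Step 4: proof of (\ref{par1}).}
Let $\mu=\mu_{r+1}=\dots=\mu_{r+m}$ be a pole of multiplicity $m$. It
contributes a term $P(t)e^{\mu t}$ to $g$, where $P$ has degree $m-1$ and
leading coefficient $\alpha\neq0$. Its contribution to $\sum_lN_l(h)z^l$ is
\[
\prod_{\mu_i\ne\mu}(1-e^{\mu_ih}z)\ \sum_{j=0}^{m-1}P_j(h)\,
e^{(j+\frac12)\mu h}z^j ,
\]
where the $P_j$ are polynomials, $P_0(h)=P(h/2)$ and, if $m\ge2$,
$P_1(h)=P(3h/2)-mP(h/2)$. Both $P_0$ and $P_1$ have the sign of $\alpha$ for
large $h$, since $3^{m-1}>m$ for $m\ge2$.

Summing over the poles, $N_l(h)$ is a sum of terms of the form
$(\text{polynomial})\cdot e^{\omega h}$, where $\omega$ is the sum of $l$
members of the list $\mu_1,\dots,\mu_n$ and of one half of another member. The
largest such exponent is $\mu_1+\dots+\mu_l+\frac12\mu_{l+1}$. For $l=r+j$ with
$0\le j<m$ it occurs in exactly one term, whose coefficient is
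$(-1)^rP_j(h)$. Hence, for large $h$, $N_r(h)$ has the sign of $(-1)^r\alpha$,
and so does $N_{r+1}(h)$ if $m\ge2$.

By (\ref{signs}), $\alpha>0$ whenever $r\le n-2$, and $m=1$ whenever
$r\le n-3$. So $\mu_1>\dots>\mu_{n-1}$, and the leading coefficients at these
poles are positive. This is (\ref{par1}).

\medskip\noindent{\em Step 5: proof of (\ref{par2}).}
For $t\geq0$ let $H_k(t):=[cA^{i+j}e^{At}b]_{i,j=0}^{k-1}$, so that
$H=H_{n-1}(0)$. By (\ref{par1}), $(D-\mu_n)g=\sum_{i<n}\beta_ie^{\mu_it}$ for
$t>0$. With $z_i=[1\ \mu_i\ \dots\ \mu_i^{n-2}]\tp$ we get
\begin{equation}\label{incr}
\frac{d}{dt}\big(e^{-\mu_nt}H_{n-1}(t)\big)
=\sum_{i<n}\beta_ie^{(\mu_i-\mu_n)t}z_iz_i\tp
\succeq\sum_{i<n}\beta_iz_iz_i\tp\succ0 .
\end{equation}
Thus $H_{n-1}(t)\succ0$ for large $t$. If (\ref{par2}) fails, then
$H_{n-1}(t_0)$ is singular for some $t_0>0$. Let $k\ge1$ be the least index for
which $H_k(t_0)$ is singular. A null vector gives a monic polynomial $\pi$ of
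degree $k-1\le n-2$ such that $F=\pi(D)g$ vanishes at $t_0$ to order at least
$k$. The order is exactly $k$, because
\[
F^{(k)}(t_0)=\big((D-\mu_n)\pi(D)F\big)(t_0)
=\sum_{i<n}\beta_i\pi(\mu_i)^2e^{\mu_it_0}>0 .
\]
If $k=1$ this contradicts $g\geq0$. If $k\geq2$, then $H_{k-1}(t_0)$ is
nonsingular, so the span of $g,\dots,g^{(k-2)}$ contains functions
\[
\varphi_j(t)=(t-t_0)^j+O\big((t-t_0)^{k-1}\big),\qquad 0\le j\le k-2.
\]
Choose a polynomial $P(s)=s^k+\sum_{j\le k-2}\alpha_js^j$ with $k$ distinct
real roots. At $t=t_0+\varepsilon s$, with $s$ bounded,
\[
\frac{k!}{F^{(k)}(t_0)}F(t)+\sum_{j\le k-2}\alpha_j\varepsilon^{k-j}\varphi_j(t)
=\varepsilon^k\big(P(s)+O(\varepsilon)\big).
\]
For small $\varepsilon$ the left side has $k$ sign changes near $t_0$. It is of
the form $\tilde\pi(D)g$ with $\deg\tilde\pi=k-1$, which contradicts (Z1). So
$G$ is of parallel type, and (d) holds.

\subsection{Sufficiency}\label{suff}

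A plant of series type has an upper bidiagonal realization with ones above the
diagonal, $b=e_n$, and $c$ a multiple of $e_1\tp$. Lemmas \ref{tri} and
\ref{reduce} give (P).

Let $G$ be of parallel type. By (\ref{incr}), replacing $c$ by $ce^{A\delta}$
with $\delta>0$ gives a plant of parallel type with $H\succ0$. Each $f_p$
depends continuously on $c$, so (P) passes to the limit $\delta\to0$. We may
therefore assume $H\succ0$, and we scale $c$ so that $cb=1$.

\medskip\noindent{\em A tridiagonal realization.}
The form $\langle\pi,\tilde\pi\rangle:=c\pi(A)\tilde\pi(A)b$ is positive
definite on the polynomials of degree at most $n-2$. By minimality it is
nondegenerate on those of degree at most $n-1$. Let $\pi_0,\dots,\pi_{n-1}$ be
its monic orthogonal polynomials, and put $h_k=\langle\pi_k,\pi_k\rangle$ and
$\gamma_k=h_k/h_{k-1}$. In the basis $\pi_k(A)b/h_k$, $0\le k<n$, the
three-term recurrence gives
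\begin{equation}\label{jac}
A=\begin{bmatrix}d_1&1&&\\ \gamma_1&d_2&\ddots&\\&\ddots&\ddots&1\\
&&\gamma_{n-1}&d_n\end{bmatrix},\qquad b=e_1,\qquad c=e_1\tp .
\end{equation}
Here $\gamma_1,\dots,\gamma_{n-2}>0$, but $\gamma:=\gamma_{n-1}\ne0$ may be
negative. The leading block of order $n-1$ represents multiplication by $s$
compressed to the polynomials of degree at most $n-2$. Its eigenvalues are
real and larger than $\mu_n$, since
$\langle(s-\mu_n)\pi,\pi\rangle=\sum_i\beta_i\pi(\mu_i)^2>0$ for every nonzero
such $\pi$.

Let $M:=-\Sigma A\tp\Sigma$, so that $M_{kk}=-d_k$, $M_{k,k+1}=\gamma_k$ and
$M_{k+1,k}=1$. Its leading block $M'$ of order $n-1$ is Metzler, with
eigenvalues smaller than $-\mu_n$. Hence $(-\mu_nI-M')^{-1}\ge0$. Define
$\theta\in\R^{n-1}$ by
\[
\theta:=0\quad\text{if }\gamma>0,\qquad
\theta:=-\gamma(-\mu_nI-M')^{-1}e_{n-1}\quad\text{if }\gamma<0 .
\]
In the second case the eigenvector of $M$ for the eigenvalue $-\mu_n$ is
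$[-\theta\tp\ 1]\tp$, and the last row of the eigenvalue equation reads
\begin{equation}\label{last}
d_n+\theta_{n-1}=\mu_n .
\end{equation}
In both cases, therefore,
\begin{equation}\label{theta}
\theta\ge0,\qquad
\psi:=\gamma e_{n-1}-M'\theta-(d_n+\theta_{n-1})\theta\ge0 .
\end{equation}
Indeed, $\psi=\gamma e_{n-1}$ in the first case and $\psi=0$ in the second.

\medskip\noindent{\em An invariant cone of minors.}
To a subspace $\cV\ne\R^n$ associate $\cW:=\Sigma\cV^\perp$, of dimension
$m\ge1$. Let $\xi_S$, for $S\subseteq\{1,\dots,n\}$ with $|S|=m$, be the maximal
minors of a matrix whose columns are a basis of $\cW$. When $\gamma<0$ these
minors need not have a common sign, and we correct them by means of $\theta$.
For $E\subseteq\{1,\dots,n-1\}$ with $|E|=m-1$, put
\[
\xi(E,j):=\begin{cases}\xi_{E\cup\{j\}}&\text{if }j>\max E,\\
0&\text{if }j\le\max E,\end{cases}
\]
where $\max\emptyset=0$, and define
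\[
\zeta(E):=\xi(E,n),\qquad
\eta(E,j):=\xi(E,j)+\theta_j\zeta(E)\quad(1\le j<n).
\]
The numbers $\zeta(E)$, together with the $\eta(E,j)$ for $j>\max E$, are
linear coordinates for $\xi$. The remaining $\eta(E,j)$ are nonnegative
multiples of $\zeta(E)$.

\begin{lemma}\label{cone}
If $\cV\ne\R^n$ is attainable, the sign of $\xi$ can be chosen so that all
$\zeta(E)$ and $\eta(E,j)$ are nonnegative.
\end{lemma}

\begin{proof}
The operations (\ref{ops}) act on $\cW$ as
\[
\cW\mapsto e^{Mt}\cW,\qquad\cW\mapsto\cW\cap e_1^\perp,\qquad
\cW\mapsto\cW+\R e_1 .
\]
The assertion holds for the initial subspace $\cW=\R^n$. If $\cW$ ever becomes
$\{0\}$, its next nonzero value is $\R e_1$, for which the assertion also
holds. So it suffices to consider operations that take a nonzero $\cW$ to a
different nonzero subspace.

For the third operation, the new minors are $\xi_{S\setminus\{1\}}$ if $1\in S$
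and $0$ otherwise. The new coordinates with index $E$ are then the old
$\zeta(E\setminus\{1\})$ and $\eta(E\setminus\{1\},j)$ if $1\in E$, and they
vanish otherwise.

For the second operation, the new minors are $\xi_{S\cup\{1\}}$ if $1\notin S$
and $0$ otherwise. The new coordinates with index $E$ are the old
$\zeta(E\cup\{1\})$ and $\eta(E\cup\{1\},j)$ if $1\notin E$, and they vanish
otherwise. This includes the case $E=\emptyset$, $j=1$, where the new value is
$\theta_1\zeta(\{1\})$.

It remains to treat the flow. For a function $f$ of $E$, let
\[
(\cL f)(E):=\sum_{i\in E}M_{ii}f(E)
+\sum_{i\in E}\ \sum_{\substack{i'=i\pm1,\ i'\notin E\\1\le i'\le n-1}}
M_{ii'}\,f\big((E\setminus\{i\})\cup\{i'\}\big).
\]
The operator $\cL$ involves only $M'$, so it is Metzler. Since $M$ is
tridiagonal, differentiating a minor replaces a row only by itself or by an
adjacent row, and no permutation signs occur. For $j>\max E$ we obtain
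\[
\dot\xi(E,j)=\big(\cL\xi(\cdot,j)\big)(E)+\sum_{i=1}^nM_{ji}\,\xi(E,i).
\]
The terms with a repeated row vanish here by the definition of $\xi(E,j)$.
Substituting $\xi(E,i)=\eta(E,i)-\theta_i\zeta(E)$ for $i<n$ gives
\begin{align*}
\dot\zeta(E)&=(\cL\zeta)(E)+\eta(E,n-1)-(d_n+\theta_{n-1})\zeta(E),\\
\dot\eta(E,j)&=\big(\cL\eta(\cdot,j)\big)(E)+\sum_{i<n}M_{ji}\,\eta(E,i)
+\theta_j\,\eta(E,n-1)+\psi_j\,\zeta(E),
\end{align*}
the second equation for $\max E<j<n$. By (\ref{theta}), this is a linear
system with a Metzler matrix in our coordinates. It therefore preserves their
nonnegativity.
\end{proof}

Now let $\cV=\R x$ be an attainable line. Then $\cW=(\Sigma x)^\perp$, and we
may take $\xi_{\{1,\dots,n\}\setminus\{k\}}=x_k$. The coordinates of the lemma
become
\begin{equation}\label{tilde}
\tilde x:=(x_1,\dots,x_{n-1},\ x_n+\theta_{n-1}x_{n-1}).
\end{equation}
After possibly changing the sign of $x$, we have $\tilde x\ge0$. For $m=n-1$
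the equation for the minors is $\dot x=(A-({\rm tr}A)I)x$. The last part of
the proof thus shows that the matrix $\tilde A$, which represents $A$ in the
coordinates (\ref{tilde}), is Metzler. Consequently
\[
ce^{At}x=e_1\tp e^{\tilde At}\tilde x\ge0,\qquad t\ge0.
\]
By Lemma \ref{lines}, (P) holds. This completes the proof of Theorem
\ref{main}.

\subsection{The companion form}

We now prove Theorem \ref{main-comp}. Suppose that (\ref{comp}) has monotone
regulators. By Theorem \ref{main}, $G$ is of series or parallel type, and we
may normalize $g\ge0$. Lemma \ref{reduce}(iii) with $p=ce^{At}$ gives
$g(t)ce^{At}\ge0$. The zeros of $g$ in $(0,\infty)$ are isolated, so
$ce^{At}\ge0$ for all $t\ge0$. In particular $c\ge0$, and $\nu$ has no positive
zero. If $\mu_2>0$, the eigenvector $z=[1\ \mu_2\ \dots\ \mu_2^{n-1}]\tp$ is
positive, and
\[
\nu(\mu_2)e^{\mu_2t}=ce^{At}z\ge\mu_2^{n-1}g(t)\geq0.
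\]
This is impossible: $g(t)e^{-\mu_2t}$ is unbounded, because either
$\mu_1>\mu_2$ or $\mu_2$ is a multiple pole.

Conversely, assume the conditions of the theorem. For series type the
conclusion follows from Lemma \ref{reduce} and from Theorem \ref{main-tp}
below, whose proof does not use this subsection. Let $G$ be of parallel type.
If $cb=0$, then $cAb=\sum_i\beta_i>0$, so (\ref{par2}) forces $n=2$ and $G$ is
of series type. Assume therefore $cb>0$, so that $\nu$ has degree $n-1$.

Condition (iii) of Lemma \ref{reduce} is preserved under limits of the
coefficients in (\ref{comp}). We may thus replace $G(s)$ by
$G(s+\varepsilon)$, which is again of parallel type, and then $c$ by
$ce^{A\delta}$. If $\delta$ is small enough for the given $\varepsilon>0$,
there is still no positive zero. So we may assume $H\succ0$ and $cb=1$, and use
Section \ref{suff}.

In the companion form, $a(s)(sI-A)^{-1}b=[1\ s\ \dots\ s^{n-1}]\tp$. The
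entries of a row $p\in\cP$ are therefore the coefficients of the polynomial
$a(s)\hat f_p(s)$, where $\hat f_p$ is the Laplace transform of $f_p$. It
suffices to show that they have a common sign, since $pb$ is one of them.

We compute this polynomial in the realization (\ref{jac}). Let $\chi_k$ and
$\tilde\chi_k$ be the characteristic polynomials of the trailing blocks of $A$
and $\tilde A$ with indices $k,\dots,n$, and put
$\chi_{n+1}=\tilde\chi_{n+1}=1$. The change of coordinates (\ref{tilde})
involves only the last two indices. Hence $\tilde\chi_k=\chi_k$ for $k\le n-1$,
while $\tilde\chi_n=\chi_n-\theta_{n-1}$. By Lemmas \ref{lines} and
\ref{cone}, there is $x$ with $\tilde x\ge0$ such that
\[
\pm a(s)\hat f_p(s)=e_1\tp{\rm adj}(sI-A)x
=\sum_{k=1}^nx_k\chi_{k+1}(s)=\sum_{k=1}^n\tilde x_k\tilde\chi_{k+1}(s).
\]
We have $\tilde\chi_2=\nu$, except when $n=2$ and $\gamma<0$; in that case
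$\tilde\chi_2=s-\mu_2$ by (\ref{last}). Either way $\tilde\chi_2$ has no
positive root. By the Perron--Frobenius theorem, the spectral abscissa of a
Metzler matrix is an eigenvalue, and it does not increase on passing to a
principal submatrix. So all roots of $\tilde\chi_2,\dots,\tilde\chi_n$ lie in
the closed left half-plane. These real monic polynomials then have nonnegative
coefficients, and the proof is complete.

\section{Totally positive solutions}

For series connections, and for parallel connections without a negative mode,
the conclusion extends from the entries of $X$ to all its minors.

\begin{theorem}\label{main-tp}
Let the minimal system be in the form (\ref{comp}), with no zero and at most
one pole in $(0,\infty)$, counted with multiplicity. Assume that $G$ is of
series type, or that $G(s)=\sum_{i=1}^n\alpha_i/(s-\mu_i)$ with real $\mu_i$ and
all $\alpha_i>0$. Then every solution of (\ref{ric}) is totally positive.
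Moreover, for every admissible cost and all $x,x'$ there is a symmetric totally
positive matrix $X$ such that $\nabla V(x)-\nabla V(x')=X(x-x')$.
\end{theorem}

\begin{proof}
In both cases $G$ has a realization $\dot z=Jz+e_nu$ that satisfies the
assumptions of Lemma \ref{tri}, with $J_{k,k+1}=1$. For series type, take $J$
upper bidiagonal with diagonal $\mu_n,\dots,\mu_1$. For positive residues the
form $\langle\cdot,\cdot\rangle$ of Section \ref{suff} is positive definite up
to degree $n-1$, so all $\gamma_k$ are positive. We then transpose the
realization (\ref{jac}) and reverse the order of the coordinates.

Let $J'$ be the leading block of $J$ of order $n-1$. Its eigenvalues are
$\mu_2,\dots,\mu_n$ in the first case and the zeros of $G$ in the second. It has
the same principal minors as the symmetric tridiagonal matrix with the same
diagonal and off-diagonal entries $\sqrt{J_{k+1,k}}$. By the hypothesis, that
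symmetric matrix is negative semidefinite. So all principal minors of $-J'$
are nonnegative.

The companion coordinates are $x=Oz$, where $O$ has rows $e_1\tp J^{k-1}$,
$1\le k\le n$. The rows of $\Sigma O\Sigma$ are $e_1\tp B^{k-1}$, where
$B=-\Sigma J\Sigma$. They do not depend on the last row of $B$, so we replace
that row by zero. Then $B$ is totally positive by (T3). If $O_k$ consists of
the first $k$ rows of $\Sigma O\Sigma$, then
\[
O_1=e_1\tp,\qquad O_{k+1}=\begin{bmatrix}e_1\tp\\O_kB\end{bmatrix}.
\]
Adding $e_1\tp$ as a first row preserves total positivity. By (T1) and
induction, $\Sigma O\Sigma$ is totally positive, and by (T2) so is $O^{-1}$.

A solution of (\ref{ric}) in the companion coordinates equals
$O^{-\top}X_JO^{-1}$, where $X_J$ is the solution with the same weights in the
coordinates $z$. It is totally positive by Lemma \ref{tri} and (T1). The last
assertion follows from Lemma \ref{secant}.
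\end{proof}

\begin{remark}
Theorem 2 of \cite{Ferrante} gives total positivity of the Lyapunov solution
when $c\tp$ is a nonnegative combination of the coefficient vectors of the
polynomials $a(s)/(s-\mu_i)$. This says exactly that the residues of $G$ are
nonnegative. That theorem is the case of Theorem \ref{main-tp} with $A$
Hurwitz, $w=0$, $q=1$ and $T\to\infty$, zero residues being covered by
continuity.
\end{remark}

\section{Conclusion}

We have classified the minimal single-input single-output plants that have, in
some basis, a monotone optimal feedback for every admissible cost of the form
(\ref{cost}). They are the plants of series type and of parallel type. The
companion basis works precisely when, in addition, there is no positive zero
and at most one positive pole. The property can be read from the open-loop
plant alone: $k$ impulses must never produce $k$ crossings.

Monotonicity is preserved under pointwise limits. It therefore carries over to
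any problem, for instance with an infinite horizon or with hard output
constraints, whose feedback is a pointwise limit of feedback laws of
admissible problems.

Our proof of necessity relies on weights that vary in time. We do not know
whether further plants have a monotone optimal feedback for all time-invariant
convex costs. The corresponding classifications for several inputs or outputs,
and for plants with delays or diffusion, are also left open.

\end{document}
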